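# A Short Proof of the Approximation Guarantee for Training Data Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the approximation guarantee of TRIM, the training-data minimization framework of Guo, Liu, Fan and Jin. Their main theorem bounds the privacy cost of TRIM by $\frac{\log(1/\delta_U)+1/\delta_U}{1-\gamma}$ times the optimum, where $\gamma$ is the privacy curvature and $\delta_U$ is the utility resolution. We give a short proof based on a *fixed price*: in every round, a single operation of the optimal solution offers utility below a price that does not depend on the round. The proof needs no averaging, no logarithmic potential, no special treatment of the last round, and no supermodularity. It yields the smaller factor $\frac{1}{(1-\gamma)\delta_U}$, which we show to be asymptotically tight under the same hypotheses.

## 1 INTRODUCTION

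A model should be trained on no more personal data than its task requires. Guo et al. [4] turn this principle into an optimization problem and address it with TRIM. Starting from a suppressed dataset, TRIM repeatedly restores the information with the best ratio of utility gained to privacy lost, until a utility target is met. Their main result [4, Theorem 5] bounds the privacy cost of this greedy rule.

Their proof follows the classical analysis of greedy covering. It averages over the operations of an optimal solution and charges each round to the drop in the logarithm of the remaining utility gap. The last round may overshoot the target, so it is bounded separately. That round, however, can account for almost the entire bound.

**Table 1: An instance with two operations.**

| Operation | Utility gain | Privacy cost | Cost per unit of utility |
|---|---|---|---|
| $a$ | 0.01 | 1 | 100 |
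| $b$ | 1.00 | 99 | 99 |

**Example 1:** In Table 1, privacy costs add up, and the utility of a set of operations is its largest gain. Thus $\gamma=0$ and $\delta_U=0.01$. Suppose that the utility target is 0.01. Operation $a$ meets it at cost 1, but the greedy rule prefers $b$ and pays 99, nearly $1/\delta_U$ times the optimum. □

This raises a question: if one round may already cost that much, is there any need to analyze the earlier rounds more finely? There is not. The amount that [4] reserves for the last round pays for the whole run.

**Contributions & Organization.** Section 2 reviews earlier work, and Section 3 states the model. Our results are as follows.

*(1) A fixed-price proof (Section 4).* We prove the guarantee of [4] by summing one linear inequality over all steps. This removes the logarithmic term and one hypothesis.

*(2) Tightness (Section 5).* An instance with four operations attains at least a $(1-3\delta_U)$ fraction of the new factor. The proof of the guarantee does not depend on this result.

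Complete proofs are in Appendices A and B. Neither invokes an outside result.

## 2 BACKGROUND AND RELATED WORK

This section recalls the terminology and compares our argument with earlier ones.

**Key concepts.** We use the model of [4, Appendices D–F].

*Retained datasets.* The datasets derivable from an original dataset $\mathcal D$ are ordered by information: $\mathcal D'\sqsubseteq\mathcal D''$ means that $\mathcal D''$ retains everything that $\mathcal D'$ does. The suppressed dataset $\mathcal D_0$ is the least element. A *retention operation* $o$ turns $\mathcal D'$ into $\mathcal D'\oplus o\sqsupseteq\mathcal D'$. The result of applying a set of operations does not depend on their order.

*Marginals.* For a real function $f$ on datasets, let $\Delta f(o\mid\mathcal D')=f(\mathcal D'\oplus o)-f(\mathcal D')$. The function is *monotone* if $f(\mathcal D')\le f(\mathcal D'')$ whenever $\mathcal D'\sqsubseteq\mathcal D''$. It is *submodular* if $\Delta f(o\mid\mathcal D')\ge\Delta f(o\mid\mathcal D'')$ for all such pairs and all $o$ not yet applied in $\mathcal D''$. It is *supermodular* if $-f$ is submodular.

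**Related work.** Three lines of work are relevant.

*(1) Greedy covering.* Accounting for a greedy choice by its price per unit of coverage is a standard idea, found in Chvátal's analysis of weighted set cover [2] and extended by Wolsey to submodular cover [6]. We borrow it from there. Those analyses give logarithmic factors because gains beyond the target are not counted. TRIM does count them, which is what makes Example 1 possible.

*(2) Curvature.* Conforti and Cornuéjols [3] introduced curvature for submodular functions, and Bai and Bilmes [1] studied the supermodular counterpart. Srivastava and Teng [5] analyze the ratio-marginal rule under a supermodular budget, by averaging over an optimal solution and solving a recurrence. For the covering problem they use binary search and obtain a bicriteria guarantee, which may miss the utility target. In contrast, the theorem considered here concerns a run that meets the target.

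*(3) The analysis of TRIM.* The closest work is [4, Appendix F], to our knowledge the only earlier proof of the theorem. We keep its use of curvature to compare a marginal cost with the cost at $\mathcal D_0$. Our price $\lambda$ also appears there, as the bound on the cost of the last operation. We observe that $\lambda$ bounds the cost *per unit of utility* in every step, and that one operation suffices to show this. Table 2 summarizes the difference.

**Table 2: Ingredients of the two proofs.**

| Ingredient | Guo et al. [4] | This paper |
|---|---|---|
| Supermodularity of privacy risk | ✓ | ✗ |
| Averaging over the optimal operations | ✓ | ✗ |
| Residual gap and logarithmic potential | ✓ | ✗ |
| Separate bound for the last round | ✓ | ✗ |
| Resulting factor | $\frac{\log(1/\delta_U)+1/\delta_U}{1-\gamma}$ | $\frac{1/\delta_U}{1-\gamma}$ |

## 3 TRAINING DATA MINIMIZATION

This section states the problem and the algorithm (Section 3.1), and then the hypotheses of the guarantee (Section 3.2).

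### 3.1 Problem Formulation

**Problem statement.** Each dataset $\mathcal D'$ has a utility $U(\mathcal D')$ and a privacy risk $\mathsf{leak}(\mathcal D')$. Its *privacy cost* is $\Delta\mathsf{leak}(\mathcal D')=\mathsf{leak}(\mathcal D')-\mathsf{leak}(\mathcal D_0)$.

- *Input*: The original dataset $\mathcal D$ and a tolerance $\epsilon>0$.
- *Output*: A *feasible* dataset, that is, a dataset $\mathcal D'$ with $U(\mathcal D')\ge U(\mathcal D)-\epsilon$.
- *Objective*: Make $\Delta\mathsf{leak}(\mathcal D')$ as small as possible.

Fix an optimal solution $\mathcal D_M$, obtained from $\mathcal D_0$ by a set $S_M$ of retention operations. Write $\mathsf{OPT}=\Delta\mathsf{leak}(\mathcal D_M)$.

**The algorithm.** Define the *price* of $o$ at $\mathcal D'$ as
$$\frac{\Delta\mathsf{leak}(o\mid\mathcal D')}{\Delta U(o\mid\mathcal D')},$$
with $x/0=\infty$ for $x>0$. This is the reciprocal of the ratio-marginal score of [4]. A run of TRIM is a sequence $\mathcal D_0,\dots,\mathcal D_T$ that ends in a feasible dataset. Each step is of one of two kinds.

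- *Greedy step*: The dataset $\mathcal D_{t-1}$ is infeasible, and TRIM applies an operation of lowest price in a candidate set $\mathcal V_t$.
- *Pareto step*: TRIM moves to a dataset with no lower utility and no higher risk, for instance by swapping records.

An operation whose two marginals are both zero has no price. Applying it counts as a Pareto step. As in [4, Theorem 5], scores are exact.

### 3.2 Assumptions

The guarantee of [4] rests on four hypotheses, listed in its Appendix F. We keep their labels and state only the parts that we use.

(A1) *Structure*: Both $U$ and $\mathsf{leak}$ are monotone, and $U$ is submodular.

(A2) *Curvature*: For some $\gamma\in[0,1)$, we have $(1-\gamma)\,\Delta\mathsf{leak}(o\mid\mathcal D'')\le\Delta\mathsf{leak}(o\mid\mathcal D')$ whenever $\mathcal D'\sqsubseteq\mathcal D''$. The least such $\gamma$ is the *curvature* of $\mathsf{leak}$.

(A3) *Resolution*: Every utility value lies in $[0,1]$ and is an integer multiple of $\delta_U\in(0,1]$.

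(A4) *Candidate completeness*: At each greedy step, $\mathcal V_t$ contains the remaining operations of $\mathcal D_M$. These form a set $R_t\subseteq S_M$ whose application to $\mathcal D_{t-1}$ gives a feasible dataset.

**Relation to the original hypotheses.** The original (A1) also requires $\mathsf{leak}$ to be supermodular, which [4] obtains from a complementarity assumption on quasi-identifiers. We need neither property.

The rest of (A1) is immediate in the model of [4, Appendix E], for the reasons given there. Utility is assumed to count covered validation points, and the number of points that an operation newly covers is nonnegative and shrinks as coverage grows. Risk is a maximum of individual scores, and admitting a fresh class of records only adds terms to this maximum. An attribute refinement that lowers risk is treated as a Pareto step instead of a retention operation.

In (A4), $R_t$ consists of the operations of $S_M$ not yet selected. If all earlier steps were greedy, applying $R_t$ gives a dataset above $\mathcal D_M$, which is feasible by monotonicity. The proof in [4] relies on the same feasibility after Pareto steps (its Steps (2) and (5)), so we have made it explicit.

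## 4 A FIXED-PRICE ANALYSIS

This section establishes the guarantee. The idea is that TRIM never pays more than
$$\lambda:=\frac{\mathsf{OPT}}{(1-\gamma)\,\delta_U}$$
per unit of utility, and there is at most one unit to buy.

**Theorem 1:** *Under (A1)–(A4), the output $\mathcal D_T$ of* TRIM *satisfies*
$$\Delta\mathsf{leak}(\mathcal D_T)\le\frac{1}{(1-\gamma)\,\delta_U}\,\Delta\mathsf{leak}(\mathcal D_M).\qquad\square$$

**Proof sketch:** While the dataset is infeasible, some remaining optimal operation has a positive gain, and hence a gain of at least $\delta_U$. That operation costs at most $\mathsf{OPT}$ at $\mathcal D_0$, so it costs at most $\mathsf{OPT}/(1-\gamma)$ now. Its price is therefore at most $\lambda$, and so is the price of the greedy choice. Pareto steps add no cost, and the gains of all steps total at most 1 (see Appendix A). □

Since $\log(1/\delta_U)\ge0$ and $\mathsf{OPT}\ge0$, Theorem 1 implies [4, Theorem 5] in full:
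$$\Delta\mathsf{leak}(\mathcal D_T)\le\frac{\log(1/\delta_U)+1/\delta_U}{1-\gamma}\,\Delta\mathsf{leak}(\mathcal D_M).$$
Both factors are constants when $1-\gamma$ and $\delta_U$ are bounded below independently of the input, as [4] assumes.

**Example 2:** Continuing with Example 1, we have $\mathsf{OPT}=1$ and $\lambda=100$. Operation $a$ is available at price 100. TRIM takes $b$ at price 99 and buys one full unit of utility, so it pays 99 against a bound of 100. □

## 5 TIGHTNESS

The fixed price ignores the size of the remaining utility gap. This section shows that little is lost by doing so, whatever the curvature.

**Proposition 2:** *For every $\gamma\in[0,1)$ and every integer $N\ge5$, there is an instance satisfying (A1)–(A4), with $\delta_U=1/N$ and a supermodular risk of curvature $\gamma$, on which*
$$\Delta\mathsf{leak}(\mathcal D_T)>\frac{1-3\delta_U}{(1-\gamma)\,\delta_U}\,\Delta\mathsf{leak}(\mathcal D_M)>0.\qquad\square$$

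**Proof sketch:** One operation $a$ meets the target at cost 1. TRIM first takes two slightly cheaper operations. They reduce the gain of $a$ to $\delta_U$ and raise its cost to almost $1/(1-\gamma)$. A fourth operation then narrowly undercuts $a$, and TRIM buys all the remaining utility at that high price (see Appendix B). □

The instance is given by set functions. It shows the limit of what the hypotheses imply, and we do not claim that it arises from a particular table and classifier.

## 6 CONCLUSION

This work contributes (1) a proof of the TRIM guarantee from a single per-step inequality, (2) a smaller factor under weaker hypotheses, and (3) an example showing that this factor is tight as $\delta_U\to0$.

Like the original theorem, our result is conditional on (A1)–(A4). Two topics for further study are (a) how far these hypotheses hold for trained models, and (b) whether the specific risk measure of [4] admits a better bound.

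## A PROOF OF THEOREM 1

**Theorem 1.** Under (A1)–(A4), $\Delta\mathsf{leak}(\mathcal D_T)\le\lambda$, where $\lambda=\mathsf{OPT}/((1-\gamma)\delta_U)$.

**Proof:** We bound the cost of each step and then add up.

*(1) One step.* We claim that every step satisfies
$$\mathsf{leak}(\mathcal D_t)-\mathsf{leak}(\mathcal D_{t-1})\le\lambda\,\bigl(U(\mathcal D_t)-U(\mathcal D_{t-1})\bigr).\tag{1}$$
For a Pareto step this holds because $\lambda\ge0$.

For a greedy step, apply the operations of $R_t$ to $\mathcal D_{t-1}$ one at a time. By (A4), this turns an infeasible dataset into a feasible one. So some $o\in R_t$ raises the utility of an intermediate dataset $\mathcal D'\sqsupseteq\mathcal D_{t-1}$. By submodularity and (A3),
$$\Delta U(o\mid\mathcal D_{t-1})\ge\Delta U(o\mid\mathcal D')\ge\delta_U.$$
By (A2), and because $\mathsf{leak}$ is monotone and $\mathcal D_0\oplus o\sqsubseteq\mathcal D_M$,
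$$(1-\gamma)\,\Delta\mathsf{leak}(o\mid\mathcal D_{t-1})\le\Delta\mathsf{leak}(o\mid\mathcal D_0)\le\mathsf{OPT}.$$
Thus the candidate $o$ has price at most $\lambda$. The selected operation has no higher price, which gives Equation (1).

*(2) Summation.* Adding Equation (1) over $t=1,\dots,T$ and using $0\le U\le1$ yields
$$\Delta\mathsf{leak}(\mathcal D_T)\le\lambda\,\bigl(U(\mathcal D_T)-U(\mathcal D_0)\bigr)\le\lambda.\qquad\square$$

## B PROOF OF PROPOSITION 2

**Proposition 2.** For every $\gamma\in[0,1)$ and every integer $N\ge5$, some instance satisfying (A1)–(A4), with $\delta_U=1/N$ and a supermodular risk of curvature $\gamma$, has $\Delta\mathsf{leak}(\mathcal D_T)>\frac{1-3\delta_U}{(1-\gamma)\delta_U}\,\mathsf{OPT}>0$.

**Proof:** We define the instance, check the hypotheses, and trace the run.

*(1) Construction.* Let $\kappa=1/(1-\gamma)$. Choose $\theta\in(0,1)$ close enough to 1 that $\theta\,(1+\kappa(N-3))>\kappa(N-3)$. There are four operations. Each covers a subset of $\{1,\dots,N\}$ and has a weight $w$.

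| Operation | $p$ | $q$ | $a$ | $b$ |
|---|---|---|---|---|
| Points covered | $\{1,2\}$ | $\{3\}$ | $\{1,2,3,4\}$ | $\{4,\dots,N\}$ |
| Weight | $\theta/2$ | $\theta/2$ | $1$ | $\theta\kappa(N-3)$ |

Datasets are the subsets $S\subseteq\{p,q,a,b\}$, with $\mathcal D_0=\emptyset$ and $\mathcal D$ the full set. Let $U(S)$ be the fraction of points that $S$ covers. Set $\epsilon=1-4/N$, so that $S$ is feasible exactly when it covers at least four points. Writing $w(S)$ for the total weight of $S$, define
$$\mathsf{leak}(S)=w(S)+(\kappa-1)\cdot\mathbf 1[a\in S]\cdot w(S\cap\{p,q\}).$$
The candidates are the unused operations, and no Pareto steps are offered.

*(2) Hypotheses.* The utility is a coverage function with values in $\{0,1/N,\dots,1\}$. It is therefore monotone and submodular, and it satisfies (A3). Assumption (A4) holds because every unused operation is a candidate. The marginal costs at $S$ are as follows.

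- For $p$ and $q$, the cost is $\theta/2$ if $a\notin S$, and $\kappa\theta/2$ otherwise.
- For $a$, it is $1+(\kappa-1)\,w(S\cap\{p,q\})$, which lies in $[1,\kappa]$.
- For $b$, it is always $w(b)$.

These costs are positive and nondecreasing in $S$. Each grows by a factor of at most $\kappa$, with equality for $p$. Hence $\mathsf{leak}$ is monotone and supermodular, and its curvature is exactly $\gamma$.

*(3) The run.* The cost per newly covered point is the price divided by $N$. Its values are listed below, and each row has a unique minimum.

| Dataset | $p$ | $q$ | $a$ | $b$ | Choice |
|---|---|---|---|---|---|
| $\emptyset$ | $\theta/4$ | $\theta/2$ | $1/4$ | $\theta\kappa$ | $p$ |
| $\{p\}$ | – | $\theta/2$ | $1/2+(\kappa-1)\theta/4$ | $\theta\kappa$ | $q$ |
| $\{p,q\}$ | – | – | $\theta\kappa+1-\theta$ | $\theta\kappa$ | $b$ |

The three listed datasets are infeasible, and $\{p,q,b\}$ is feasible. So TRIM returns $\{p,q,b\}$, at cost
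$$\theta\,(1+\kappa(N-3))>\kappa(N-3)=\frac{1-3\delta_U}{(1-\gamma)\,\delta_U}.$$
Finally, $\{a\}$ is feasible and costs 1, and every nonempty set has positive cost. Thus $0<\mathsf{OPT}\le1$, and the claim follows. □
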